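\documentclass[aps,11pt,notitlepage,nofootinbib]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\1}{{\openone}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cV}{{\cal V}}
\newcommand{\NS}{{\rm NS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tth}{\widetilde{\vartheta}}
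\newcommand{\hG}{\widehat{G}}

\begin{document}

\title{Arbitrary Gaps between the Lov\'asz Number, the Minimum Holevo Capacity\protect\\
and the No-Signalling Assisted Simulation Cost of a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Duan and Winter attached to a confusability graph $G$ the chain of rates
$\log\vartheta(G)\le C_{\min}(G)\le S_{0,\NS}(G)\le\log\alpha^*(G)$.
The first three are the no-signalling assisted zero-error capacity, the Holevo
capacity and the no-signalling assisted exact simulation cost, each minimized
over the finite-dimensional classical-quantum channels compatible with $G$.
The last is their common value when only classical channels are admitted.
We show that this chain cannot be improved: every quadruple
$1\le r_1\le r_2\le r_3\le r_4$ is a limit of the four rates of finite graphs.

In particular, a graph can have a compatible channel of Holevo capacity
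$1+\eps$ bits, although every compatible channel costs as many bits as we like
to simulate exactly. These two rates had previously been separated by a small
constant factor. Likewise, the Lov\'asz number can be at most $2+\eps$ while
every compatible channel has arbitrarily large Holevo capacity.
All gaps come from one construction, which turns approximate orthogonality into
exact orthogonality by adding a component of small weight and large dimension.
The lower bounds do not depend on the output dimension. They rest on a
filtering argument and on an entropy inequality for state-valued functions
under Gaussian noise.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
\label{sec:intro}

How much does the confusability graph of a channel say about the information
that the channel carries? Since Shannon \cite{Shannon} we know that it
determines the unassisted zero-error capacity. For other rates it gives only a
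lower bound, namely the smallest value among all channels with that graph.
For classical channels this leads to a single number. Cubitt, Leung, Matthews
and Winter \cite{CLMW} showed that the smallest no-signalling assisted
zero-error capacity, the smallest Shannon capacity and the smallest assisted
cost of exact simulation all equal $\log\alpha^*(G)$, where $\alpha^*(G)$ is the
fractional packing number. (We write $\log$ for the binary and $\ln$ for the
natural logarithm.)

Duan and Winter \cite{DW} posed the same three problems for classical-quantum
(cq) channels. They proved that the first minimum is $\log\vartheta(G)$, with
$\vartheta$ the Lov\'asz number \cite{Lovasz}. The other two define new graph
parameters $C_{\min}(G)$ and $S_{0,\NS}(G)$, and
\begin{equation}
  \label{eq:chain}
  \log\vartheta(G)\le C_{\min}(G)\le S_{0,\NS}(G)\le\log\Sigma(G)\le\log\alpha^*(G),
\end{equation}
where $\Sigma(G)$ is the one-shot simulation cost. They gave an exponential gap
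in the last inequality, and asked which of the others can be strict.

Mghirbi and Douglas \cite{MD} recently answered this question. They proved that
$S_{0,\NS}(G)=\log\Sigma(G)$ for all graphs, that the pentagon has
$2^{C_{\min}}=5/2>\sqrt5=\vartheta$, and that a graph on $32$ vertices has
$2^{C_{\min}}\le 6.187$ and $\Sigma\ge 6.194$. They also placed $\vartheta$,
$2^{C_{\min}}$ and $\Sigma$ in a family of R\'enyi parameters, which has since
led to a new upper bound on the entanglement-assisted Shannon capacity
\cite{Li}. Taking strong powers of their examples makes the differences in
(\ref{eq:chain}) large, but leaves the ratios unchanged. So it remained possible
that the three quantum rates of a graph always agree up to a constant factor.
This would be an approximate version of the classical theorem, and it would make
the Lov\'asz number an efficiently computable estimate for all three.

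More is known about the classical end of the chain. By the Frankl--R\"odl
theorem \cite{FR} there are graphs with $\vartheta\le2+\eps$ and arbitrarily
large $\alpha^*$; see \cite{Charikar}. Ciardo and Mottet \cite{CM} constructed
graphs of quantum chromatic number $3$ and arbitrarily large chromatic number.
An intermediate step of their reduction gives graphs with bounded quantum
chromatic number and no large independent sets. Since $\Sigma(G)$ is at most the
projective rank of the complement \cite{MD}, and hence at most its quantum
chromatic number, the fact that $\alpha^*$ is not bounded in terms of $\Sigma$
should be credited to them.

In this paper we show that no member of the chain is bounded by any function of
the preceding one, apart from the identity $S_{0,\NS}=\log\Sigma$. In fact, the
four distinct rates can be prescribed simultaneously, to any accuracy.

\medskip
Let us fix the definitions and state the results. Graphs are finite, simple and
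non-empty. We write $x\perp y$ if the vertices $x$ and $y$ are distinct and
non-adjacent, and we usually specify a graph by this relation. A cq-channel
$x\mapsto\rho_x$, with output of any finite dimension, is \emph{compatible} with
$G$ if $\rho_x\rho_y=0$ whenever $x\perp y$. Then $C_{\min}(G)$ is the infimum
of the Holevo capacities of compatible channels, and
\[
  \Sigma(G)=\inf\bigl\{\tr T:\ \rho_x\le T\ \ \forall x,\ \ (\rho_x)\text{ compatible with }G\bigr\}.
\]
The rate $S_{0,\NS}(G)$ is the regularization of $\log\Sigma$ over strong powers
of $G$, and by \cite{MD} it equals $\log\Sigma(G)$. For a complete graph all
terms of (\ref{eq:chain}) vanish. Every other graph has $\vartheta(G)\ge2$.

\begin{theorem}
  \label{thm:range}
  As $G$ runs over the finite non-complete graphs, the closure of the set of points
  \[
    \bigl(\log\vartheta(G),\ C_{\min}(G),\ S_{0,\NS}(G),\ \log\alpha^*(G)\bigr)
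  \]
  is $\{r\in\RR^4:\ 1\le r_1\le r_2\le r_3\le r_4\}$.
\end{theorem}

The theorem is assembled in Section~\ref{sec:range} from three families of
graphs, each of which opens one gap and keeps the other two closed. The central
family separates Holevo capacity from simulation cost. To state its properties
in full, let $D_1=D$ be the relative entropy in natural units, $D_\infty$ the
max-relative entropy, and
\[
  D_\beta(\rho\|\sigma)=\frac1{\beta-1}\ln\tr
     \Bigl(\sigma^{\frac{1-\beta}{2\beta}}\rho\,\sigma^{\frac{1-\beta}{2\beta}}\Bigr)^\beta,
  \qquad 1<\beta<\infty,
\]
the sandwiched R\'enyi divergence; all are infinite unless the support of $\rho$
lies in that of $\sigma$. Following \cite{MD}, put
\begin{equation}
  \label{eq:radius}
  \tth_\beta(G)=\inf_{(\rho_x),\,\sigma}\ \max_x\ \exp D_\beta(\rho_x\|\sigma),
\end{equation}
with the infimum over compatible channels and states $\sigma$. This is
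non-decreasing in $\beta$. We have $\tth_\infty=\Sigma$ by definition, and
$\tth_1=2^{C_{\min}}$ because the Holevo capacity is the relative entropy radius
of the outputs \cite{SW}.

\begin{theorem}
  \label{thm:middle}
  For every rational $\lambda\ge2$, every $1<\beta<\infty$ and every $\eps>0$
  there is a graph $G$ with
  \[
    2^{C_{\min}(G)}\le2+\eps
    \quad\text{and}\quad
    \lambda-\eps\le\tth_\beta(G)\le\Sigma(G)\le\alpha^*(G)\le\lambda .
  \]
\end{theorem}

Thus the whole gap can be made to occur between order $1$ and any given larger
order. The other two families are as follows.

\begin{theorem}
  \label{thm:last}
  For every rational $\lambda\ge2$ and every $\eps>0$ there is a graph $G$ with
  $\Sigma(G)\le2+\eps$ and $\lambda-\eps\le\alpha^*(G)\le\lambda$.
\end{theorem}

\begin{theorem}
  \label{thm:first}
  For every rational $\lambda\ge2$ and every $\eps>0$ there is a graph $G$ with
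  $\vartheta(G)\le2+\eps$ and
  $\lambda-\eps\le2^{C_{\min}(G)}\le\alpha^*(G)\le\lambda$.
\end{theorem}

Theorems~\ref{thm:middle} and \ref{thm:last} are proved in
Section~\ref{sec:simulation}, and Theorem~\ref{thm:first} in
Section~\ref{sec:holevo}. What Theorem~\ref{thm:last} adds to \cite{CM} is the
optimal constant $2$ and the control of $\alpha^*$; it makes no assertion about
quantum colourings. Our graphs are very large, and we do not estimate the gaps
in terms of the number of vertices.

Here is the idea. We start from a graph of large Lov\'asz number which
nevertheless has a cheap representation by \emph{almost} orthogonal projections.
In Section~\ref{sec:lift} we replace each vertex by a large fibre of vertices,
and cancel the remaining overlaps exactly by a component of small weight $p$ in a
space that is effectively $R$ times larger. This component changes $\vartheta$ by
a relative amount of order $p$. It adds about $p\log(R/p)$ to the Holevo
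capacity, but it multiplies our bound on $\Sigma$ by about $(1+\sqrt{pR})^2$.
The main work is to show that no other channel does better.
In Section~\ref{sec:lower} we prove that for a channel of bounded capacity, the
averages over the fibres are almost orthogonal. For a channel of bounded
simulation cost they are even exponentially close to orthogonal, which is enough
to recover the Lov\'asz number of the original graph.
Section~\ref{sec:conclusion} lists some open problems.

\section{Almost orthogonal states and ensembles of bounded information}
\label{sec:tools}

\subsection{Graph parameters and fidelity}

We need two descriptions of the Lov\'asz number \cite{Lovasz}. First,
$\vartheta(G)$ is the minimum of $\max_x|\braket{c}{u_x}|^{-2}$ over unit vectors
$c,u_x$ with $\braket{u_x}{u_y}=0$ for $x\perp y$; real and complex vectors give
the same value. Second,
\begin{equation}
  \label{eq:theta-dual}
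  \vartheta(G)=1+\max\bigl\{\lambda_{\max}(Y):\ Y\text{ real symmetric},\ Y\ge-\1,\
                 Y_{xy}=0\text{ unless }x\perp y\bigr\}.
\end{equation}
The number $\alpha^*(G)$ is the fractional chromatic number of the complement.
Equivalently,
\begin{equation}
  \label{eq:alpha}
  1/\alpha^*(G)=\min_q\max_Q q(Q),
\end{equation}
where $q$ is a probability distribution on the vertices and $Q$ is a clique.
If there is a map from the vertices of $G$ to those of $G'$ that preserves
$\perp$, then each of $\vartheta$, $\tth_\beta$, $\alpha^*$ is at most as large
on $G$ as on $G'$.

For each rational $\lambda=a/b\ge2$ we fix the graph $G_\lambda$ whose vertices
are the $b$-subsets $A$ of an $a$-set, with $A\perp A'$ if and only if
$A\cap A'=\emptyset$. It is the complement of a Kneser graph, and
\begin{equation}
  \label{eq:kneser}
  \vartheta(G_\lambda)=\alpha^*(G_\lambda)=\lambda .
\end{equation}
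The value of $\vartheta$ is from \cite{Lovasz}. The bound $\alpha^*\le a/b$ holds
because the $a$ cliques $\{A:i\in A\}$ cover every vertex $b$ times.

For $A,B\ge0$ the fidelity is $F(A,B)=\|\sqrt A\sqrt B\|_1$. By the polar
decomposition,
\begin{equation}
  \label{eq:fid}
  F(XX^\dg,YY^\dg)=\|X^\dg Y\|_1 .
\end{equation}
Taking block rows for $X$ and $Y$ gives
$F(\sum_iA_i,\sum_jB_j)\le\sum_{ij}F(A_i,B_j)$. For states we also use the
\emph{overlap}
\[
  \ov(\rho,\omega)=1-\tfrac12\|\rho-\omega\|_1
                  =\min_{0\le\Pi\le\1}\bigl(\tr\rho\Pi+\tr\omega(\1-\Pi)\bigr).
\]
The Fuchs--van de Graaf inequalities imply
\begin{equation}
  \label{eq:fvdg}
  \ov(\rho,\omega)\le F(\rho,\omega)\le\sqrt{2\ov(\rho,\omega)} .
\end{equation}
We use without further comment the joint convexity of $D$, the data processing
inequality for $D_\beta$, and the ordering $-\ln F^2\le D\le D_\beta$. These and
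the other standard facts on states below are in \cite{Watrous,Tomamichel}.

Our first lemma says that the bound $\vartheta\le2^{C_{\min}}$ tolerates errors
that are small compared with the inverse number of vertices.

\begin{lemma}
  \label{lem:robust}
  Let $G$ have $M$ vertices, and let $\omega_x,\sigma$ be states with
  $D(\omega_x\|\sigma)\le\ln\Lambda$ for all $x$, and
  $F(\omega_x,\omega_y)\le\eta$ whenever $x\perp y$. Then
  $\vartheta(G)\le\Lambda(1+M\eta)$.
\end{lemma}

\begin{proof}
Fix a purification $c$ of $\sigma$. By Uhlmann's theorem there are purifications
$\psi_x$ of $\omega_x$ with
$|\braket{c}{\psi_x}|^2=F(\omega_x,\sigma)^2\ge1/\Lambda$, and they satisfy
$|\braket{\psi_x}{\psi_y}|\le\eta$ for $x\perp y$. Consider the matrix with
diagonal entries $M\eta$, entries $-\braket{\psi_x}{\psi_y}$ for $x\perp y$, and
zeros elsewhere. It is Hermitian and diagonally dominant, hence the Gram matrix
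of some vectors $\xi_x$. The unit vectors
$u_x=(\psi_x\oplus\xi_x)/\sqrt{1+M\eta}$ are orthogonal for $x\perp y$, and the
handle $c\oplus0$ gives the claim.
\end{proof}

\subsection{Conditioning on weakly correlated data}

Let $X$ be a random variable with finite range and distribution $P$. An
\emph{ensemble} is a function $f$ of $X$, with positive semidefinite matrices as
values, whose mean $\bar f=\EE f(X)$ has trace one. It will be important that the
individual values need not have trace one. Put
$\Omega_f=\sum_xP(x)\proj{x}\ox f(x)$, which is a state, and
\[
  \chi(f)=\EE\tr f(X)\ln f(X)-\tr\bar f\ln\bar f
         =D(\Omega_f\|P\ox\bar f)=\min_\sigma D(\Omega_f\|P\ox\sigma).
\]
If all $f(x)$ are states, then $\chi(f)$ is the Holevo information, and it is at
most $\max_xD(f(x)\|\sigma)$ for every state $\sigma$.

Recall that the \emph{maximal correlation} of $X$ and another random variable
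$S$ is the $L^2$-norm of the map $h(S)\mapsto\EE[h(S)|X]$ on functions of mean
zero. It is symmetric in $X$ and $S$. For a sequence of independent pairs it is
the largest of the maximal correlations of the single pairs \cite{Witsenhausen}.

\begin{lemma}
  \label{lem:weak}
  If the maximal correlation of $X$ and $S$ is at most $L^{-1/2}$, where $L>1$,
  then every ensemble $f$ satisfies
  \[
    \EE\,\bigl\|\EE[f(X)|S]-\bar f\,\bigr\|_1\le\frac{2(\chi(f)+1)}{\ln L}.
  \]
\end{lemma}

\begin{proof}
Let $\Pi(S)$ be the sign of the Hermitian matrix $\EE[f(X)|S]-\bar f$, and let
$H(X)=\EE[\Pi(S)|X]-\EE\,\Pi(S)$. The left hand side of the claim equals
$\EE\tr f(X)H(X)$. We have $\EE H=0$ and $\|H\|\le2$. For a unit vector $\psi$,
the hypothesis applied to the components of $\Pi(S)\psi$ gives
$\EE\|H\psi\|^2\le1/L$. That is, $\EE H^2\le\1/L$.

Put $t=\frac12\ln L$. For $|h|\le2$ the exponential series gives
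$e^{th}\le1+th+\frac14e^{2t}h^2$, and hence $\EE e^{tH}\le\frac54\1$. Any two
states and any observable $O$ satisfy
$\tr\omega O\le D(\omega\|\omega')+\ln\tr\omega'e^{O}$, as one sees by measuring
$O$ and using the classical variational formula for the relative entropy. With
$\omega=\Omega_f$, $\omega'=P\ox\bar f$ and $O=t\sum_x\proj x\ox H(x)$ we get
$t\,\EE\tr f(X)H(X)\le\chi(f)+\ln\frac54$.
\end{proof}

\section{From approximate to exact orthogonality}
\label{sec:lift}

\subsection{Random isometries with prescribed products}

We want to attach to each vertex $x$ a random isometry, whose distribution does
not depend on any other vertex, so that for each $y\perp x$ the two isometries can
be coupled to have a prescribed product. Haar measure does this at once, but it
would lead to infinite graphs. The next lemma achieves the same with finite
supports, and at only a constant cost in effective dimension.

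\begin{lemma}
  \label{lem:labels}
  Let $G$ have $M\ge2$ vertices, and for $x\perp y$ let $Z_{xy}=Z_{yx}^\dg$ be
  operators on $\CC^d$ of norm at most $1/2$. Then there are a
  finite-dimensional space $\cH$, an invertible state $\tau$ on $\cH$, and
  finitely supported distributions $\mu_x$ on isometries $\Phi:\CC^d\to\cH$, with
  the following properties.
  \begin{enumerate}
    \item $\Phi^\dg\tau^{-1}\Phi\le6d\,\1$ for every $\Phi$ in the support of
          any $\mu_x$.
    \item For $x\perp y$ there is a coupling $(\Phi,\Phi')$ of $\mu_x$ and
          $\mu_y$ under which always $\Phi^\dg\Phi'=Z_{xy}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
Order the vertices, and put $\kappa=M^{-2}$ and $\eta=\kappa/M$. Let
$J:\CC^d\to\CC^{2d}$ be the inclusion of the first $d$ coordinates. For $x<y$
with $x\perp y$, the operator $Z_{xy}/(1-\kappa)$ is a contraction. So there is a
unitary $U_{xy}$ on $\CC^{2d}$ with $(1-\kappa)J^\dg U_{xy}J=Z_{xy}$.

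Choose a Borel map $U\mapsto[U]$ from the unitary group of $\CC^{2d}$ to a finite
subset of it, with $\|[U]-U\|\le\eta/2$. The rounding errors
\[
  E_{xy}(U)=Z_{xy}-(1-\kappa)J^\dg[U]^\dg[UU_{xy}]J
\]
take finitely many values and have norm at most $\eta$. Let
$\cH=\CC^{2d}\oplus(\CC^M\ox\CC^M\ox\CC^d)$ and define
$\Phi_x(U)=\sqrt{1-\kappa}\,[U]J\oplus C_x(U)$, where
\[
  C_x(U)=\sum_{y>x,\ y\perp x}\ket{x,y}\ox\eta^{-1/2}E_{xy}(U)^\dg
        +\sum_{y<x,\ y\perp x}\ket{y,x}\ox\eta^{1/2}\1
        +\ket{x,x}\ox N_x(U).
\]
The two sums contribute at most $M\eta\1=\kappa\1$ to $C_x^\dg C_x$. We let
$N_x(U)\ge0$ be the operator that makes $C_x^\dg C_x=\kappa\1$. Then $\Phi_x(U)$
is an isometry, and it takes finitely many values. Let $\mu_x$ be its
distribution when $U$ is Haar distributed.

For $x<y$ with $x\perp y$, the only block used by both $C_x$ and $C_y$ is
$\ket{x,y}$. Hence
\[
  \Phi_x(U)^\dg\Phi_y(UU_{xy})=(1-\kappa)J^\dg[U]^\dg[UU_{xy}]J+E_{xy}(U)=Z_{xy}.
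\]
As $UU_{xy}$ is Haar distributed too, this is the required coupling. The case
$x>y$ follows by taking adjoints. Finally, the state
$\tau=\frac{1}{4d}\1\oplus\frac{1}{2M^2d}\1$ has
$\Phi^\dg\tau^{-1}\Phi=\bigl(4d(1-\kappa)+2M^2d\kappa\bigr)\1\le6d\,\1$.
\end{proof}

\subsection{The lifted graph and a channel for it}

\begin{definition}
  Let $\delta>0$. A \emph{$\delta$-representation of ratio $k$} of a graph $G$
  is a family of projections $P_x$ on some $\CC^d$ such that $\tr P_x\ge d/k$
  for all $x$, and $\|P_xP_y\|\le\delta$ whenever $x\perp y$.
\end{definition}

Let $G$ have at least two vertices. Given such a representation and an integer
$m\ge1$, apply Lemma~\ref{lem:labels} to
\[
  Z_{xy}=-\frac{1}{2\delta}P_xP_y ,
\]
and put $N=10^m$. The \emph{lift of $G$ with $m$ rows} is the following finite
graph $\hG$. Its vertices are the tuples
\[
  v=\bigl(x;(a_1,\Phi_1),\ldots,(a_m,\Phi_m)\bigr),
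\]
where $x$ is a vertex of $G$, $a_i\in[N]=\{1,\ldots,N\}$, and $\Phi_i$ lies in
the support of $\mu_x$. We call $(a_i,\Phi_i)$ the $i$th row. For another vertex
$w=\bigl(y;(a_i',\Phi_i')_i\bigr)$ we declare $v\perp w$ if and only if
\[
  x\perp y,\quad a_i=a_i'\text{ for exactly one }i,\quad
  \text{and }\Phi_i^\dg\Phi_i'=Z_{xy}\text{ for this }i .
\]
The vertices with first entry $x$ form the \emph{fibre} $\cV_x$. It carries the
distribution $\nu_x$ under which all $a_i$ and $\Phi_i$ are independent, with
$a_i$ uniform and $\Phi_i\sim\mu_x$. The map $v\mapsto x$ preserves $\perp$, so
\begin{equation}
  \label{eq:alpha-upper}
  \alpha^*(\hG)\le\alpha^*(G).
\end{equation}

\begin{proposition}
  \label{prop:upper}
  Put $\gamma=2m\delta$, $p=\gamma/(1+\gamma)$ and $R=6m\,10^m$, and let $H_2$ be
  the binary entropy. Then
  \begin{align}
    \label{eq:upper-C}
    C_{\min}(\hG)&\le\log k+H_2(p)+p\log R,\\
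    \label{eq:upper-Sigma}
    \Sigma(\hG)&\le k\bigl(1+\sqrt{\gamma R}\,\bigr)^2 .
  \end{align}
  If there is a unit vector $c$ with $\|P_xc\|^2\ge1/k_0$ for all $x$, then also
  \begin{equation}
    \label{eq:upper-theta}
    \vartheta(\hG)\le k_0(1+\gamma).
  \end{equation}
\end{proposition}

\begin{proof}
For $v\in\cV_x$ define two isometries on $\CC^d$ and a state:
\[
  \Psi_v=\frac1{\sqrt m}\sum_{i=1}^m\ket{i,a_i}\ox\Phi_i,\qquad
  W_v=\sqrt{1-p}\,\1\oplus\sqrt p\,\Psi_v,\qquad
  \rho_v=\frac{W_vP_xW_v^\dg}{\tr P_x}.
\]
If $v\perp w$ with $w\in\cV_y$, then $\Psi_v^\dg\Psi_w=Z_{xy}/m$, and therefore
\[
  P_xW_v^\dg W_wP_y=(1-p)\,P_x\Bigl(\1+\frac\gamma mZ_{xy}\Bigr)P_y=0 .
\]
So the channel $v\mapsto\rho_v$ is compatible with $\hG$. The same identity shows
that the unit vectors $W_vP_xc/\|P_xc\|$ are orthogonal for $v\perp w$. With the
handle $c\oplus0$ they give (\ref{eq:upper-theta}).

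Let $\tau'=\frac{1}{mN}\1\ox\tau$. By Lemma~\ref{lem:labels} we have
$\Psi_v^\dg\tau'^{-1}\Psi_v\le Rd\,\1$, so the operator Jensen inequality for the
logarithm gives $-\Psi_v^\dg(\log\tau')\Psi_v\le\log(Rd)\,\1$. For the state
$\sigma=\frac{1-p}{d}\1\oplus p\tau'$ it follows that
\[
  -W_v^\dg(\log\sigma)W_v\le\bigl(\log d+H_2(p)+p\log R\bigr)\1 .
\]
The entropy of $\rho_v$ is $\log\tr P_x\ge\log(d/k)$ bits. Inserting both bounds
in (\ref{eq:radius}) with $\beta=1$ proves (\ref{eq:upper-C}).

Finally let $b=\sqrt{\gamma R}$ and $T=k(1+b)\bigl(\frac1d\1\oplus b\tau'\bigr)$.
Since $p\le\gamma$,
\[
  W_v^\dg T^{-1}W_v\le\frac{d+\gamma Rd/b}{k(1+b)}\,\1=\frac dk\,\1 .
\]
This is equivalent to $\frac kdW_vW_v^\dg\le T$, and so $\rho_v\le T$. As
$\tr T=k(1+b)^2$, we obtain (\ref{eq:upper-Sigma}).
\end{proof}

\section{Lower bounds for all channels of a lifted graph}
\label{sec:lower}

In this section $G$ has $M$ vertices and $\hG$ is a lift with $m$ rows. None of
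the bounds involves $d$, $k$, $\delta$ or the output dimension of the channel.

\subsection{Bounded Holevo information}

The proof of the next lemma uses a random partition with one planted
intersection, as in Razborov's bound for set disjointness \cite{Razborov}. It also
uses the superadditivity of information over independent coordinates, familiar
from \cite{Nayak,BJKS}.

\begin{lemma}
  \label{lem:key}
  Let $x\perp y$. Let $f$ and $g$ be ensembles on $(\cV_x,\nu_x)$ and
  $(\cV_y,\nu_y)$, acting on the same space, such that $f(v)g(w)=0$ whenever
  $v\perp w$. If $\chi(f),\chi(g)\le I$, then
  \[
    \ov(\bar f,\bar g)\le3\sqrt{\frac{I+1}{m}} .
  \]
\end{lemma}

\begin{proof}
Let $S=(S_1,\ldots,S_m)$ be independent uniformly random subsets of $[N]$ of size
$N/2$. Given $S$, draw the rows $X_j=(a_j,\Phi_j)$ independently, with $a_j$
uniform in $S_j$ and $\Phi_j\sim\mu_x$ independent of $a_j$. Then
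$X=(X_1,\ldots,X_m)$, regarded as an element of $\cV_x$, has distribution
$\nu_x$. We first show that conditioning on $S$ and on one random row hardly
changes the mean of $f$.

The average of a function on $[N]$ over a random half of the points has variance
$1/(N-1)$ times that of the function. So $X_j$ and $S_j$ have maximal correlation
$(N-1)^{-1/2}$, and then so do $X$ and $S$. Since $\ln(N-1)\ge2m$,
Lemma~\ref{lem:weak} gives
\begin{equation}
  \label{eq:step-S}
  \EE\,\bigl\|\EE[f|S]-\bar f\,\bigr\|_1\le\frac{I+1}{m}.
\end{equation}

Next let $\Delta_i=\chi(\EE[f|S,X_i])-\chi(\EE[f|S])$. This is the relative
entropy between the states $\Omega$ of the two ensembles $\EE[f|S,X_i]$ and
$\EE[f|S]$, both viewed as functions of $(S,X_i)$. In terms of the state
$\omega^{SXB}=\sum_{S,X}P(S,X)\proj{S,X}\ox f(X)$ and its conditional entropies,
\begin{align*}
  \Delta_i&=-H(X_i|SB)_\omega-\bigl\langle\ln P(X_i|S)\bigr\rangle_\omega,\\
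  \chi(f)-\chi(\EE[f|S])&=-H(X|SB)_\omega-\bigl\langle\ln P(X|S)\bigr\rangle_\omega,
\end{align*}
where $\langle\cdot\rangle_\omega$ is the expectation in $\omega$. Now
$P(X|S)=\prod_iP(X_i|S)$, and $H(X|SB)\le\sum_iH(X_i|SB)$ by strong
subadditivity. Hence $\sum_i\Delta_i\le\chi(f)\le I$. By Pinsker's inequality and
the concavity of the square root,
\begin{equation}
  \label{eq:step-row}
  \frac1m\sum_{i=1}^m\EE\,\bigl\|\EE[f|S,X_i]-\EE[f|S]\bigr\|_1
     \le\frac1m\sum_{i=1}^m\sqrt{2\Delta_i}\le\sqrt{\frac{2I}{m}} .
\end{equation}

We now couple the two fibres. Choose independently a uniform index $i\in[m]$, the
sets $S_j$ for $j\ne i$, a uniform $a\in[N]$, and a pair $(\Phi,\Phi')$ from the
coupling of Lemma~\ref{lem:labels}. Call these data $\Theta$. Let $f_\Theta$ be
the average of $f(v)$ when the $i$th row of $v$ is $(a,\Phi)$ and the other rows
are drawn as above. Let $g_\Theta$ be the average of $g(w)$ when the $i$th row of
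$w$ is $(a,\Phi')$ and the other rows are drawn in the same way, but with
$[N]\setminus S_j$ and $\mu_y$ in place of $S_j$ and $\mu_x$.

For fixed $\Theta$, every such $v$ and every such $w$ satisfy $v\perp w$. Thus
$f_\Theta g_\Theta=0$, and
\[
  \EE\|f_\Theta-g_\Theta\|_1=\EE\tr f_\Theta+\EE\tr g_\Theta=2 .
\]
Moreover, $f_\Theta$ has the same distribution as $\EE[f|S,X_i]$ with a uniform
independent $i$. By (\ref{eq:step-S}) and (\ref{eq:step-row}),
$\EE\|f_\Theta-\bar f\|_1\le\eta:=(I+1)/m+\sqrt{2I/m}$. The same bound holds for
$g$, because the complement of a random half is a random half. The triangle
inequality gives $\ov(\bar f,\bar g)\le\eta$. If $I+1\le m$, then
$\eta\le3\sqrt{(I+1)/m}$; otherwise the claim is trivial.
\end{proof}

Even for $1\times1$ matrices the lemma is useful.

\begin{corollary}
  \label{cor:classical}
  $1/\alpha^*(\hG)\le1/\alpha^*(G)+e^{1-m/9}$.
\end{corollary}

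\begin{proof}
Let $Q$ be a clique of $\hG$, and call $x$ heavy if $\nu_x(Q)>e^{1-m/9}$. For
heavy $x$, the indicator of $Q$ divided by $\nu_x(Q)$ is a scalar ensemble on
$\cV_x$ with mean $1$ and with $\chi=-\ln\nu_x(Q)<m/9-1$. If two heavy vertices
had $x\perp y$, Lemma~\ref{lem:key} would give $1=\ov(1,1)<1$. So the heavy
vertices form a clique of $G$. Let $q$ be optimal for $G$ in (\ref{eq:alpha}).
Then the distribution $\sum_xq(x)\nu_x$ gives $Q$ weight at most
$1/\alpha^*(G)+e^{1-m/9}$.
\end{proof}

\subsection{R\'enyi orders above one}

Lemma~\ref{lem:key} makes the overlap polynomially small in $m$. We will need
$M$ to be exponential in $m$, so this is too weak for Lemma~\ref{lem:robust}. To
improve it, note that $\rho\omega=0$ implies
$(K\rho K)(K^{-1}\omega K^{-1})=0$ for every $K>0$. A suitable filter $K$ raises
the fidelity of two fibre averages, however small it was, to at least $1/2$. For
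$\beta>1$ the price in information is only the logarithm of the inverse fidelity,
times a constant depending on $\beta$.

\begin{proposition}
  \label{prop:filter}
  Let $1<\beta<\infty$ and $\beta'=\beta/(\beta-1)$. Let $(\rho_v)$ be compatible
  with $\hG$, and suppose that $D_\beta(\rho_v\|\sigma)\le\ln\Lambda$ for all $v$
  and some state $\sigma$. Then the averages
  $\bar\rho_x=\EE_{v\sim\nu_x}\rho_v$ satisfy
  \[
    F(\bar\rho_x,\bar\rho_y)\le3\sqrt\Lambda\;e^{-m/(1152\beta')}
    \qquad\text{whenever }x\perp y .
  \]
  Consequently,
  \begin{equation}
    \label{eq:lower-beta}
    \vartheta(G)\le\tth_\beta(\hG)
       \Bigl(1+3M\,\tth_\beta(\hG)^{1/2}\,e^{-m/(1152\beta')}\Bigr).
  \end{equation}
\end{proposition}

\begin{proof}
Write $F=F(\bar\rho_x,\bar\rho_y)$, and assume $F>0$. By the theorem of Fuchs and
Caves \cite{FC}, there is an orthonormal basis in which the diagonal entries $p_j$
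of $\bar\rho_x$ and $p_j'$ of $\bar\rho_y$ satisfy $\sum_j(p_jp_j')^{1/2}=F$. Let
$\kappa_j$ be the point of $[F,1/F]$ nearest to $(p_j'/p_j)^{1/2}$, with
$\kappa_j=1/F$ if $p_j=0$. Then
\[
  p_j\kappa_j\le(p_jp_j')^{1/2}+Fp_j,\qquad
  p_j'/\kappa_j\le(p_jp_j')^{1/2}+Fp_j' .
\]
Let $K$ be diagonal in this basis with entries $\sqrt{\kappa_j}$. Summing over $j$
gives
\[
  z:=\tr K\bar\rho_xK\le2F,\qquad z':=\tr K^{-1}\bar\rho_yK^{-1}\le2F .
\]
Define the ensembles $f(v)=K\rho_vK/z$ on $\cV_x$ and
$g(w)=K^{-1}\rho_wK^{-1}/z'$ on $\cV_y$. They satisfy $f(v)g(w)=0$ for
$v\perp w$. By (\ref{eq:fid}),
\[
  1\ge F(\bar f,\bar g)=\frac{F}{\sqrt{zz'}}\ge\frac12 .
\]
The left inequality shows that $z,z'\ge F/2$. The right one, with
(\ref{eq:fvdg}), shows that $\ov(\bar f,\bar g)\ge1/8$.

Next we bound $\chi(f)$. The states $\sum_v\nu_x(v)\proj v\ox\rho_v$ and
$\nu_x\ox\sigma$ have divergence $D_\beta$ at most $\ln\Lambda$. Apply to their
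second factor the instrument with Kraus operators $\sqrt F K$ and
$(\1-FK^2)^{1/2}$, and record the outcome. In the first state, the first outcome
has probability $q=Fz\ge F^2/2$ and leaves the state $\Omega_f$. In the second
state it has some probability $q'\in(0,1]$ and leaves a state of the form
$\nu_x\ox\sigma'$. Using data processing and dropping the term of the other
outcome, we find
\[
  q^\beta q'^{\,1-\beta}\exp\bigl((\beta-1)D_\beta(\Omega_f\|\nu_x\ox\sigma')\bigr)
     \le\Lambda^{\beta-1}.
\]
Since $q'^{\,1-\beta}\ge1$ and $D\le D_\beta$, this yields
\[
  \chi(f)\le I:=\ln\Lambda+\beta'\ln(2/F^2).
\]
The same argument with $K^{-1}$ gives $\chi(g)\le I$.

Lemma~\ref{lem:key} now says $1/8\le3\sqrt{(I+1)/m}$, that is, $I+1\ge m/576$.
As $\Lambda\ge1$ and $\beta'\ge1$, it follows that
$F^2\le2e\Lambda\,e^{-m/(576\beta')}$, which proves the first claim.

By convexity, $D(\bar\rho_x\|\sigma)\le\ln\Lambda$ for all $x$. So
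Lemma~\ref{lem:robust} applies to the states $\bar\rho_x$. Letting $\Lambda$
decrease to $\tth_\beta(\hG)$ gives (\ref{eq:lower-beta}).
\end{proof}

\section{Separating the simulation cost from its two neighbours}
\label{sec:simulation}

\subsection{A graph with a cheap approximate representation}

Fix a rational $\lambda\ge2$. For $n\ge2$ let $h=\lceil\sqrt{\lambda n}\,\rceil$.
The graph $B_n$ has vertices $(x,A)$, with $x\in\{\pm1\}^n$ and $A$ a vertex of
$G_\lambda$. We put $(x,A)\perp(y,A')$ if and only if $A\perp A'$ and the strings
$x,y$ agree in at most $h$ positions.

\begin{lemma}
  \label{lem:base-theta}
  $\vartheta(B_n)=\alpha^*(B_n)=\lambda$.
\end{lemma}

\begin{proof}
The map $(x,A)\mapsto A$ and (\ref{eq:kneser}) give
$\vartheta(B_n)\le\alpha^*(B_n)\le\lambda$. For the lower bound we combine a
Chebyshev polynomial, used as in \cite{NS}, with a tensor product of feasible
matrices, as in \cite{GRSS}.

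Let $C$ be the adjacency matrix of the $n$-dimensional hypercube, $\Pi$ the
permutation matrix of $x\mapsto-x$, and $T_h$ the Chebyshev polynomial of degree
$h$. Put
\[
  Y_1=\Pi\;T_h\Bigl(\frac{C+\1}{n-1}\Bigr).
\]
This matrix is real and symmetric. Its $(x,y)$ entry vanishes unless $y$ is
within Hamming distance $h$ of $-x$. On the characters of degree $j$ it has the
eigenvalue $(-1)^jT_h\bigl(\frac{n+1-2j}{n-1}\bigr)$. For $1\le j\le n$ this lies
in $[-1,1]$. For $j=0$ it is
\[
  a=T_h\Bigl(1+\frac2{n-1}\Bigr)\ge1+\frac{2h^2}{n-1}>\lambda,
\]
because $T_h$ is convex on $[1,\infty)$ with $T_h(1)=1$ and $T_h'(1)=h^2$.

Let $Y_2$ be optimal in (\ref{eq:theta-dual}) for $G_\lambda$, so that its
spectrum lies in $[-1,\lambda-1]$ and contains $\lambda-1$. Then $Y_1\ox Y_2/a$ is
at least $-\1$, vanishes outside the relation $\perp$ of $B_n$, and has the
eigenvalue $\lambda-1$. Hence $\vartheta(B_n)\ge\lambda$.
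\end{proof}

\begin{lemma}
  \label{lem:base-rep}
  For every $k>2$ there is a constant $c_0=c_0(k,\lambda)$ such that every $B_n$
  has a $c_0n^{-3}$-representation of ratio $k$.
\end{lemma}

\begin{proof}
We use Tsirelson's encoding of vectors by anticommuting observables
\cite{Tsirelson}, followed by a majority vote with a margin. Let
$\Gamma_1,\ldots,\Gamma_n$ be anticommuting traceless Hermitian unitaries, and
for $u\in\RR^n$ put $\Gamma(u)=n^{-1/2}\sum_iu_i\Gamma_i$. Then
$\Gamma(u)^2=(|u|^2/n)\1$. For $x\in\{\pm1\}^n$, the operator
$Q_x=\frac12(\1+\Gamma(x))$ is a projection of normalized trace $1/2$, and
$Q_x+Q_{-x}=\1$. If $x$ and $y$ agree in at most $h$ positions, then
\[
  \|Q_xQ_y\|=\|Q_x(Q_y-Q_{-x})\|\le\tfrac12\|\Gamma(x+y)\|\le\sqrt{h/n}.
\]
Let $\mathcal E$ be the set of $e\in\{\pm1\}^\ell$ with $\sum_le_l\ge12$. We fix
$\ell$, depending only on $k$, so large that $|\mathcal E|\ge2^\ell/k$. Define
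\[
  P_{(x,A)}=\sum_{e\in\mathcal E}Q_{e_1x}\ox\cdots\ox Q_{e_\ell x}.
\]
The summands are mutually orthogonal, so this is a projection of normalized trace
at least $1/k$. Any two elements of $\mathcal E$ are both equal to $+1$ in at
least $12$ positions. Hence for $(x,A)\perp(y,A')$,
\[
  \|P_{(x,A)}P_{(y,A')}\|\le4^\ell(h/n)^6\le4^{\ell+3}\lambda^3n^{-3},
\]
where we used $h\le2\sqrt{\lambda n}$.
\end{proof}

\subsection{Two choices of the number of rows}

Both theorems of this section concern lifts of $B_n$. In the first, the number of
rows grows linearly with $n$. In the second it stays fixed.

\medskip\noindent
{\bf Theorem~\ref{thm:middle}}\
\textit{For every rational $\lambda\ge2$, every $1<\beta<\infty$ and every
$\eps>0$ there is a graph $G$ with $2^{C_{\min}(G)}\le2+\eps$ and
$\lambda-\eps\le\tth_\beta(G)\le\Sigma(G)\le\alpha^*(G)\le\lambda$.}

\begin{proof}
Take the representation of Lemma~\ref{lem:base-rep} with $k=2+\eps/2$, and let
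$\widehat B_n$ be the lift with $m=\lceil1152\beta'n\rceil$ rows. By
(\ref{eq:alpha-upper}) and Lemma~\ref{lem:base-theta},
$\tth_\beta(\widehat B_n)\le\Sigma(\widehat B_n)\le\alpha^*(\widehat B_n)\le\lambda$.

Let $n\to\infty$ with $\lambda$, $\beta$ and $\eps$ fixed. In
Proposition~\ref{prop:upper} we have $p\le2mc_0n^{-3}=O(n^{-2})$ and
$\log R=O(n)$. So (\ref{eq:upper-C}) gives
\[
  C_{\min}(\widehat B_n)\le\log(2+\eps/2)+O(1/n).
\]
On the other hand, $B_n$ has $2^n|G_\lambda|$ vertices, where $|G_\lambda|$ is the
number of vertices of $G_\lambda$. So (\ref{eq:lower-beta}) gives
\[
  \lambda=\vartheta(B_n)\le
   \tth_\beta(\widehat B_n)\Bigl(1+3\sqrt\lambda\,|G_\lambda|\,(2/e)^n\Bigr).
\]
Thus $G=\widehat B_n$ has the required properties when $n$ is large.
\end{proof}

\noindent
{\bf Theorem~\ref{thm:last}}\
\textit{For every rational $\lambda\ge2$ and every $\eps>0$ there is a graph $G$
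with $\Sigma(G)\le2+\eps$ and $\lambda-\eps\le\alpha^*(G)\le\lambda$.}

\begin{proof}
Use the same representation, and fix $m$ such that
$(1/\lambda+e^{1-m/9})^{-1}\ge\lambda-\eps$. By Corollary~\ref{cor:classical},
(\ref{eq:alpha-upper}) and Lemma~\ref{lem:base-theta}, the lift of $B_n$ with $m$
rows has $\lambda-\eps\le\alpha^*\le\lambda$ for every $n$. As $n\to\infty$, the
number $R$ stays fixed and $\gamma\to0$. So the bound (\ref{eq:upper-Sigma})
tends to $2+\eps/2$.
\end{proof}

\section{Separating the Holevo capacity from the Lov\'asz number}
\label{sec:holevo}

The bound of Proposition~\ref{prop:filter} becomes void as $\beta\downarrow1$. To
bound $C_{\min}$ from below we therefore have only Lemma~\ref{lem:key}, and we
need a base graph for which an error tending to zero is enough, however slowly it
does so. For classical channels, such statements follow from reverse
hypercontractivity \cite{MORSS}, which is also a known route to theorems of
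Frankl--R\"odl type \cite{KOTZ}. Quantum reverse hypercontractivity has been
established for depolarizing semigroups \cite{BDR}. Here we need a statement in
which the noise acts on the classical input, the quantum output is arbitrary, and
only relative entropies are controlled.

\subsection{State-valued functions under Gaussian noise}

Let $f$ be a function from $\{\pm1\}^n$ to states, regarded as an ensemble for the
uniform distribution. Let $z,z'$ be independent standard Gaussian vectors in
$\RR^n$, and for $s>0$ put
\[
  f_s(z)=\EE_{z'}\,f\Bigl(\sgn\bigl(e^{-s}z+\sqrt{1-e^{-2s}}\,z'\bigr)\Bigr),
\]
with the sign taken in each coordinate. This is the Ornstein--Uhlenbeck semigroup
applied to $f\circ\sgn$. The following inequality is modelled on the semigroup
proofs of logarithmic Harnack inequalities; see \cite{BGL} for these and for the
basic properties of the semigroup. Where the scalar argument would complete a
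square, we use the joint convexity of the relative entropy.

\begin{lemma}
  \label{lem:harnack}
  For $0<s<u$,
  \[
    \EE_z\,D\bigl(f_u(z)\,\|\,f_s(z)\bigr)\le\frac{(u-s)^2}{4us}\,\chi(f).
  \]
\end{lemma}

\begin{proof}
We may assume that all $f(x)$ are invertible. The general case follows by adding
a vanishing amount of the maximally mixed state, using the lower semicontinuity
of $D$, Fatou's lemma and the continuity of $\chi$.

All $f_s(z)$ then lie in a compact convex set of invertible states, on which $D$
is smooth. For $s>0$ the function $f_s$ is smooth, its $z$-derivatives are bounded
locally uniformly in $s$, and $\partial_sf_s=\cL f_s$ with
$\cL=\sum_j(\partial_j^2-z_j\partial_j)$. So we may differentiate under the
expectation and use the Gaussian integration by parts formula
$\EE[\xi\,\cL\xi']=-\sum_j\EE[\partial_j\xi\,\partial_j\xi']$ on matrix entries.

Put $\varphi(u,s)=\EE D(f_u\|f_s)$. Let $\mathsf H$ be the Hessian of
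$(\omega,\rho)\mapsto D(\omega\|\rho)$ at the point $(f_u(z),f_s(z))$. With the
tangent vectors $e^1_j=(\partial_jf_u,0)$ and $e^2_j=(0,\partial_jf_s)$, define
\[
  q_{ab}=\sum_{j=1}^n\EE\,\mathsf H(e^a_j,e^b_j),\qquad a,b\in\{1,2\}.
\]
By joint convexity, the $2\times2$ matrix $(q_{ab})$ is positive semidefinite.
Integration by parts gives
\[
  \partial_u\varphi=-q_{11}-q_{12},\qquad\partial_s\varphi=-q_{12}-q_{22}.
\]
Let $E(u)=\EE\tr f_u\ln f_u$. Since $D(\omega\|\rho)-\tr\omega\ln\omega$ is linear
in $\omega$, the same computation gives $E'(u)=-q_{11}$. By convexity, $E(u)$
always lies between $\tr\bar f\ln\bar f$ and $\EE\tr f\ln f$, that is, in an
interval of length $\chi(f)$.

Now fix $c=u/s$ and follow the path $t\mapsto(ct,t)$ for $0<t\le s$. Positivity
gives $\frac{(c+1)^2}{4}q_{11}+(c+1)q_{12}+q_{22}\ge0$, and so
\[
  \frac{d}{dt}\varphi(ct,t)=-cq_{11}-(c+1)q_{12}-q_{22}
    \le\frac{(c-1)^2}{4}\,q_{11}
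    =-\frac{(c-1)^2}{4c}\,\frac{d}{dt}E(ct).
\]
As $t\to0$ we have $f_t(z)\to f(\sgn z)$ almost everywhere, hence
$\varphi(ct,t)\to0$ by bounded convergence. Integrating, we obtain
$\varphi(u,s)\le\frac{(c-1)^2}{4c}\chi(f)$, which is the claim.
\end{proof}

Call random strings $x,y\in\{\pm1\}^n$ \emph{$\theta$-correlated} if the pairs
$(x_i,y_i)$ are independent, with uniform marginals and $\EE x_iy_i=\theta$.

\begin{proposition}
  \label{prop:reverse}
  For all $0<\theta<1$, $I\ge0$ and $\eps>0$ there is an $\eta>0$ such that the
  following holds for every $n$ and in every finite dimension. Let $f,g$ map
  $\{\pm1\}^n$ to states, with $D(f(x)\|\sigma)\le I$ and $D(g(x)\|\sigma)\le I$
  for all $x$ and some state $\sigma$. If $\EE F(f(x),g(y))\le\eta$ for
  $\theta$-correlated $x,y$, then $F(\bar f,\bar g)\le\eps$.
\end{proposition}

\begin{proof}
Choose $s>0$ with $\frac2\pi\arcsin e^{-2s}=\theta$. Let $u>s$, and let $L\ge2$ be
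an integer; both will be fixed at the end.

Given $z$, draw $x^1,\ldots,x^L,y^1,\ldots,y^L$ independently, each distributed as
$\sgn(e^{-s}z+\sqrt{1-e^{-2s}}z')$. After averaging over $z$, each pair
$(x^i,y^j)$ consists of the signs of Gaussian vectors with correlation $e^{-2s}$.
By Sheppard's formula it is $\theta$-correlated. So the subadditivity of the
fidelity gives
\[
  \EE\,F\Bigl(\frac1L\sum_if(x^i),\ \frac1L\sum_jg(y^j)\Bigr)\le L\eta .
\]
A list of $L$ independent samples and a uniformly chosen member of it have maximal
correlation at most $L^{-1/2}$. Also, $f$ and $g$ have Holevo information at most
$I$ under every input distribution. Applying Lemma~\ref{lem:weak} for each fixed
$z$, we see that the two empirical means are within $2(I+1)/\ln L$ of $f_s(z)$ and
$g_s(z)$ in expected trace norm. With (\ref{eq:fvdg}) this gives
\[
  \EE\ov\bigl(f_s(z),g_s(z)\bigr)\le\zeta:=L\eta+\frac{2(I+1)}{\ln L}.
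\]

Suppose $\zeta<1$. Let $\Pi(z)$ be the projection onto the positive part of
$g_s(z)-f_s(z)$, which attains the minimum in the definition of the overlap. Then
$\EE\tr f_s\Pi\le\zeta$ and $\EE\tr g_s(\1-\Pi)\le\zeta$. By data processing,
convexity and Lemma~\ref{lem:harnack}, the binary relative entropy of
$a=\EE\tr f_u\Pi$ with respect to $b=\EE\tr f_s\Pi$ is at most $uI/(4s)$. It is
also at least $a\ln(1/\zeta)-\ln2$. Hence
\[
  \EE\tr f_u\Pi\le\frac{uI/(4s)+1}{\ln(1/\zeta)},
\]
and $\EE\tr g_u(\1-\Pi)$ obeys the same bound. The sum of these two expectations is
at least $\EE\ov(f_u,g_u)$.

Finally, $z$ and $\sgn(e^{-u}z+\sqrt{1-e^{-2u}}z')$ have maximal correlation at
most $e^{-u}$, since this is the norm of the semigroup on functions of mean zero.
Lemma~\ref{lem:weak} gives $\EE\|f_u-\bar f\|_1\le(I+1)/u$, and likewise for $g$.
Altogether,
\[
  \ov(\bar f,\bar g)\le\frac{I+1}{u}+\frac{uI/(2s)+2}{\ln(1/\zeta)} .
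\]
Choosing first $u$ large, then $L$ large and then $\eta$ small, we make $\zeta<1$
and the right hand side at most $\eps^2/2$. These choices depend only on $\theta$,
$I$ and $\eps$. The claim follows from (\ref{eq:fvdg}).
\end{proof}

\subsection{The separating graphs}

\noindent
{\bf Theorem~\ref{thm:first}}\
\textit{For every rational $\lambda\ge2$ and every $\eps>0$ there is a graph $G$
with $\vartheta(G)\le2+\eps$ and
$\lambda-\eps\le2^{C_{\min}(G)}\le\alpha^*(G)\le\lambda$.}

\begin{proof}
Fix $\theta\in(0,1)$ with $1+1/\theta\le2+\eps/2$. Let $H_n$ have the same
vertices as $B_n$, with
\[
  (x,A)\perp(y,A')\quad\Longleftrightarrow\quad
  A\perp A'\ \text{ and }\ \Bigl|\frac{x\cdot y}{n}+\theta\Bigr|\le n^{-1/4}.
\]
Let $P_{(x,A)}$ project onto the unit vector
$(\sqrt\theta\oplus x/\sqrt n)/\sqrt{1+\theta}$ in $\CC^{n+1}$. This is a
$\delta$-representation with $\delta=n^{-1/4}$ and ratio $n+1$. The vector
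$c=1\oplus0$ satisfies the hypothesis of (\ref{eq:upper-theta}) with
$k_0=1+1/\theta$. Let $\widehat H_n$ be the lift with $m=\lceil n^{1/8}\rceil$
rows. Then $\gamma=2m\delta\to0$, so $\vartheta(\widehat H_n)\le2+\eps$ for large
$n$. Also $\alpha^*(\widehat H_n)\le\alpha^*(H_n)\le\alpha^*(G_\lambda)=\lambda$.

It remains to bound the capacity from below. Put
$\Lambda_n=2^{C_{\min}(\widehat H_n)}+1/n$ and $I=\ln(\lambda+1)$, so that
$\ln\Lambda_n\le I$. For each $n$ choose a channel compatible with $\widehat H_n$
and a state $\sigma$ such that $D(\rho_v\|\sigma)\le\ln\Lambda_n$ for all $v$. Let
$\bar\rho_{x,A}$ be the fibre averages, and let $\omega_A$ be the average of
$\bar\rho_{x,A}$ over uniform $x$. By convexity, all these states have relative
entropy at most $\ln\Lambda_n$ with respect to $\sigma$.

Let $A\perp A'$, and let $x,y$ be $\theta$-correlated. By Chebyshev's inequality,
$(x,A)\perp(-y,A')$ except with probability at most $n^{-1/2}$. So
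Lemma~\ref{lem:key} and (\ref{eq:fvdg}) give
\[
  \EE\,F(\bar\rho_{x,A},\bar\rho_{-y,A'})
     \le\sqrt6\,\Bigl(\frac{I+1}{m}\Bigr)^{1/4}+n^{-1/2}\longrightarrow0 .
\]
Proposition~\ref{prop:reverse}, applied to $f(x)=\bar\rho_{x,A}$ and
$g(y)=\bar\rho_{-y,A'}$, shows that $F(\omega_A,\omega_{A'})\to0$ as $n\to\infty$.
The graph $G_\lambda$ does not depend on $n$, so Lemma~\ref{lem:robust} gives
\[
  \lambda=\vartheta(G_\lambda)\le\Lambda_n\bigl(1+o(1)\bigr).
\]
Hence $2^{C_{\min}(\widehat H_n)}\to\lambda$, and we take $G=\widehat H_n$ with
$n$ large.
\end{proof}

\section{The joint range of the four rates}
\label{sec:range}

The \emph{join} $G\vee G'$ is the disjoint union of $G$ and $G'$ together with all
edges between them. Its relation $\perp$ is the union of those of $G$ and $G'$.

\begin{lemma}
  \label{lem:join}
  Each of $\vartheta$, $C_{\min}$, $\Sigma$ and $\alpha^*$ takes on $G\vee G'$
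  the larger of its values on $G$ and $G'$.
\end{lemma}

\begin{proof}
The lower bounds follow from the inclusions of $G$ and $G'$ in the join. For
$C_{\min}$ and $\Sigma$, let $(\rho_x),\sigma$ and $(\rho_y'),\sigma'$ be feasible
in (\ref{eq:radius}) for the two graphs. The states $\rho_x\ox\sigma'$ and
$\sigma\ox\rho_y'$ form a channel compatible with the join, and their divergences
from $\sigma\ox\sigma'$ are the original ones. For $\vartheta$, use in the same
way the vectors $u_x\ox c'$ and $c\ox u_y'$ with the handle $c\ox c'$. For
$\alpha^*$, the complement of the join is the disjoint union of the complements,
and the fractional chromatic number of a disjoint union is the larger of the two.
\end{proof}

\noindent
{\bf Theorem~\ref{thm:range}}\
\textit{As $G$ runs over the finite non-complete graphs, the closure of the set of
points $\bigl(\log\vartheta(G),C_{\min}(G),S_{0,\NS}(G),\log\alpha^*(G)\bigr)$ is
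$\{r\in\RR^4:\ 1\le r_1\le r_2\le r_3\le r_4\}$.}

\begin{proof}
Every such point lies in the stated closed set, by (\ref{eq:chain}) and
$\vartheta\ge2$. For the converse, recall that $S_{0,\NS}=\log\Sigma$ \cite{MD}.
So it suffices to approximate any rational quadruple
$2\le\lambda_1\le\lambda_2\le\lambda_3\le\lambda_4$ by
$(\vartheta,2^{C_{\min}},\Sigma,\alpha^*)$.

Let $\eps>0$. Take $G_{\lambda_1}$, the graph of Theorem~\ref{thm:first} for
$\lambda_2$, the graph of Theorem~\ref{thm:middle} for $\lambda_3$ and $\beta=2$,
and the graph of Theorem~\ref{thm:last} for $\lambda_4$. By (\ref{eq:chain}) their
parameters are as follows, where $\approx\lambda$ denotes a number in
$[\lambda-\eps,\lambda]$.
\[
\begin{array}{l|cccc}
  & \vartheta & 2^{C_{\min}} & \Sigma & \alpha^*\\ \hline
  G_{\lambda_1} & \lambda_1 & \lambda_1 & \lambda_1 & \lambda_1\\
  \text{Theorem~\ref{thm:first}}\ & \ \le2+\eps\ & \approx\lambda_2 & \approx\lambda_2 & \ \approx\lambda_2\\
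  \text{Theorem~\ref{thm:middle}}\ & \ \le2+\eps\ & \ \le2+\eps\ & \approx\lambda_3 & \ \approx\lambda_3\\
  \text{Theorem~\ref{thm:last}}\ & \ \le2+\eps\ & \ \le2+\eps\ & \ \le2+\eps\ & \ \approx\lambda_4
\end{array}
\]
The join of the four graphs is not complete. By Lemma~\ref{lem:join} its
parameters are the maxima of the columns, and these are within $\eps$ of
$\lambda_1,\lambda_2,\lambda_3,\lambda_4$ respectively.
\end{proof}

\section{Conclusion and open problems}
\label{sec:conclusion}

For classical channels, a confusability graph forces the same assisted zero-error
capacity, the same ordinary capacity and the same assisted simulation cost. For
cq-channels we have found that only the order of these three rates survives. Any
continuous inequality in $\log\vartheta$, $C_{\min}$, $S_{0,\NS}$ and
$\log\alpha^*$ alone that holds for all non-complete graphs already follows from
the chain of Duan and Winter and from $\vartheta\ge2$. In particular, their
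interpretation of the Lov\'asz number does not extend, even approximately, from
zero error to vanishing error. Nor can the exact simulation cost of a graph be
bounded through its Holevo capacity by choosing a better channel.

Several questions remain. First, how large can the gaps be on $n$ vertices? Our
lifts contain nets of large unitary groups and are very wasteful in this respect.
Are there graphs with $\vartheta(G)=n^{o(1)}$ and $C_{\min}(G)=(1-o(1))\log n$, or
with $C_{\min}(G)=o(\log n)$ and $S_{0,\NS}(G)=\Omega(\log n)$?

Second, Theorem~\ref{thm:middle} separates order $1$ from each larger order, but
it does not separate two larger orders from each other. Is $\Sigma(G)$ bounded by
a function of $\tth_\beta(G)$ for fixed $\beta>1$?

Third, the projective rank of the complement lies between $\Sigma(G)$ and
$\alpha^*(G)$, and it can exceed $\Sigma(G)$ slightly \cite{MD}. Our channels use
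a component of very large dimension, so they give no useful bound on it. Can it be
arbitrarily large while $\Sigma(G)$ stays bounded?

Finally, Theorem~\ref{thm:range} describes only the closure of the joint range.
It would be interesting to know which equalities can hold exactly; for instance,
whether $C_{\min}(G)=\log\vartheta(G)$ forces $\Sigma(G)=\vartheta(G)$.

\end{document}
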